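\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}

\newtheorem{Thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{Assump}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}ar}
\newcommand{\tr}{\operatorname{tr}}

\title{The Sandwich Phenomenon in Semi-Supervised Regression:\\
A short proof from three chi-square moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Yuval and Rosset on semi-supervised linear regression with Gaussian covariates. The theorem says that the estimator built from the population covariance never beats both least squares and the null model, while its centered version does so over a range of noise levels, by an $O(1/n)$ margin. We reduce it to two identities. The error of the first estimator is a convex combination of the errors of its two competitors, and centering multiplies the variance components of this error by $1-1/n$. Both identities follow from three moments of a scalar chi-square variable. No Wishart moments are used and no threshold is computed.

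The proof also gives the exact maximal gain. It covers both the original formula for the bias of the centered estimator and the exact squared bias, which contains one more term. For the latter, one numerical bound in the theorem must be adjusted, and all the other conclusions hold.
\end{abstract}

\section{Introduction}

\subsection{Background and related work}

With an unlimited supply of unlabeled data, the matrix $X^TX$ in the ordinary least squares (OLS) estimator $\hat\beta$ can be replaced by its expectation. The resulting estimator $\tilde\beta$ was compared with OLS by \cite{tarpey2014} and \cite{christensen2015}. \cite{yuval2022} introduced a centered variant $\breve\beta$, and asked when either estimator predicts better than both OLS and the null model. Their main theorem (Theorem 1 in the arXiv version, to which we refer throughout) answers this for Gaussian covariates. The answer for $\tilde\beta$ is never, a fact they call the \textit{Sandwich phenomenon}. This part of the theorem appears earlier in \citet[Proposition 7]{dicker2011}, where $\tilde\beta$ is called the marginal estimator.

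The proof of \cite{yuval2022} is the only one we know of for the whole theorem. It imports two matrix results: the covariance of the Wishart distribution, from \cite{christensen2015}, and the mean of the inverse Wishart distribution. It then evaluates two noise thresholds for $\tilde\beta$ and finds them equal. For $\breve\beta$, it splits a quadratic form into diagonal and off-diagonal parts, makes a further fourth-moment matrix calculation, and bounds two more thresholds.

In this paper we replace these steps by one scalar calculation, whose tools are classical. Viewing centering as a projection that removes one degree of freedom is standard in normal theory \citep{cochran1934}. Expressing an OLS coefficient through a residualized column is due to \cite{frisch1933}, and is a standard route to the Gaussian OLS risk. That risk is well known \citep{breiman1983,rosset2020}, and so is the risk of $\tilde\beta$. We derive both, so that no work is left to a citation. Our contribution is the argument that obtains the whole theorem from these tools, together with the exact constants for $\breve\beta$.

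\subsection{Notations, assumptions, and main idea}\label{setup}

The training sample consists of $n$ i.i.d.\ pairs $(x_i,y_i)$, arranged in $X\in\mathbb{R}^{n\times p}$ and $Y\in\mathbb{R}^n$. We work under the following assumption.

\begin{Assump}\label{A1}
The covariates satisfy $x\sim N(0,\Sigma)$ with $\Sigma$ known and positive definite. The response satisfies $\E[y|x]=x^T\beta$ and $\Var(y|x)=\sigma^2$. Moreover, $n\ge p+2$ and $\tau^2:=\beta^T\Sigma\beta>0$.
\end{Assump}

This is the setting of the original theorem, with its nondegeneracy conditions made explicit (see Section \ref{degenerate}). The noise need not be Gaussian or independent of $x$. The null model is the estimator $0$, and the other three are
\[
\hat\beta=(X^TX)^{-1}X^TY\;;\quad
\tilde\beta=\frac1n\Sigma^{-1}X^TY\;;\quad
\breve\beta=\frac1n\Sigma^{-1}\sum_{i=1}^n(x_i-\bar x)(y_i-\bar y).
\]

Write $\|v\|_\Sigma^2=v^T\Sigma v$. The variance and squared bias terms of an estimator $b$ are
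\begin{align}
V(b)&=\E\tr\big(\Sigma\,\Var(b|X)\big),\nonumber\\
B(b)&=\E\big\|\E[b|X]-\beta\big\|_\Sigma^2
=\underbrace{\tr\big(\Sigma\,\Var(\E[b|X])\big)}_{=:\,B_0(b)}+\big\|\E[b]-\beta\big\|_\Sigma^2.\label{bias}
\end{align}
Its prediction error is $R(b)=(r(b)-\tau^2)/2$, where $r=B+V$, so comparing $R$ is the same as comparing $r$. Clearly $r(0)=\tau^2$. An estimator is \textit{effective} if its error is strictly below both $r(\hat\beta)$ and $r(0)$. The thresholds $\breve F$ and $\breve U$ are defined by
\begin{equation}\label{thresholds}
r(\breve\beta)<r(\hat\beta)\iff\sigma^2>\breve F\;;\qquad
r(\breve\beta)<r(0)\iff\sigma^2<\breve U.
\end{equation}

One point needs care. \cite{yuval2022} treat $\breve\beta$ as unbiased, and so the formula for $B(\breve\beta)$ that they use in their theorem is $B_0(\breve\beta)$. We will see that $\E[\breve\beta]=(1-1/n)\beta$, so the last term in (\ref{bias}) equals $\tau^2/n^2$. To cover both readings at once, we write
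\begin{equation}\label{delta}
B(\breve\beta)=B_0(\breve\beta)+\delta,\qquad
\delta=\begin{cases}
0&\text{for the original formula,}\\
\tau^2/n^2&\text{for the exact squared bias.}
\end{cases}
\end{equation}

The main idea is that $\tilde\beta$ and $\breve\beta$ belong to one family,
\[
\beta_P=\frac1n\Sigma^{-1}X^TPY,\qquad P\text{ a fixed orthogonal projection of }\mathbb{R}^n,
\]
in which only the rank of $P$ matters. We get $\tilde\beta$ from $P=I_n$, of rank $n$, and $\breve\beta$ from $P=I_n-\mathbf{1}_n\mathbf{1}_n^T/n$, of rank $n-1$.

In Section \ref{moments} we compute the errors of $\beta_P$ and $\hat\beta$, one column of $X$ at a time. In Section \ref{sandwich} we deduce the theorem. Section \ref{discussion}, on which the proof does not depend, relates the result to the original calculation.

\section{Semi-Supervised OLS with Gaussian covariates}

\subsection{Bias and variance analysis}\label{moments}

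If $g\sim N(0,I_n)$ and $P$ is a fixed orthogonal projection of rank $k$, then $\|Pg\|^2\sim\chi^2_k$. We use three moments of this distribution:
\begin{equation}\label{chi}
\E[\chi^2_k]=k\;;\qquad \Var(\chi^2_k)=2k\;;\qquad \E[1/\chi^2_k]=\frac1{k-2}\quad(k\ge3).
\end{equation}

\begin{prop}\label{P1}
Under Assumption \ref{A1}, if $P$ has rank $k$, then
\[
\E[\beta_P]=\frac kn\,\beta\;;\qquad
B_0(\beta_P)=\frac{k(p+1)\tau^2}{n^2}\;;\qquad
V(\beta_P)=\frac{kp\sigma^2}{n^2}.
\]
Moreover, $r(\hat\beta)=p\sigma^2/(n-p-1)$.
\end{prop}

\begin{proof}
An invertible change of coordinates $x\mapsto Ax$ multiplies $\beta$ and each estimator by $(A^T)^{-1}$, and leaves $B_0$, $B$ and $V$ unchanged. By whitening and then rotating, we may therefore take $\Sigma=I_p$ and $\beta=(\tau,0,\dots,0)^T$. The columns $g_1,\dots,g_p$ of $X$ are now independent $N(0,I_n)$ vectors, $\E[Y|X]=\tau g_1$, and $\Var(Y|X)=\sigma^2I_n$.

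The $j$th coordinate of $n\beta_P$ is $g_j^TPY$. Given $X$, its variance is $\sigma^2\|Pg_j\|^2$, which has expectation $k\sigma^2$, and its mean is $\tau g_j^TPg_1$. For $j=1$, the variable $g_j^TPg_1$ is $\chi^2_k$, with mean $k$ and variance $2k$. For $j>1$ it is $N(0,\|Pg_1\|^2)$ given $g_1$, so it has mean $0$ and variance $k$. Collecting the $p$ coordinates gives the three formulas.

For OLS, let $u_j$ be the component of $g_j$ orthogonal to the other $p-1$ columns. Given those columns, which are almost surely linearly independent, $\|u_j\|^2\sim\chi^2_{n-p+1}$. Since $u_j$ lies in the column space of $X$, we have $u_j^TY=u_j^TX\hat\beta=\|u_j\|^2\hat\beta_j$. Hence $\Var(\hat\beta_j|X)=\sigma^2/\|u_j\|^2$, which has expectation $\sigma^2/(n-p-1)$. Summing over $j$ gives $V(\hat\beta)$, and $B(\hat\beta)=0$ because $\E[\hat\beta|X]=\beta$.
\end{proof}

\subsection{The Sandwich phenomenon}\label{sandwich}

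By Proposition \ref{P1}, the errors $r(0)$, $r(\breve\beta)$ and $r(\hat\beta)$ are affine in $\sigma^2$, with slopes $0<(n-1)p/n^2<p/(n-p-1)$. Thus the thresholds in (\ref{thresholds}) exist, and OLS ties with the null model at the single noise level
\[
t=(n-p-1)\tau^2/p.
\]
The case $\delta=0$ of the next theorem contains every assertion of Theorem 1 of \cite{yuval2022}.

\begin{Thm}\label{main}
Under Assumption \ref{A1}, the following hold for both values of $\delta$ in (\ref{delta}).
\begin{enumerate}
\item[(a)] The estimator $\tilde\beta$ is never effective. Indeed, its error is the convex combination
\begin{equation}\label{convex}
r(\tilde\beta)=\frac{p+1}{n}\,r(0)+\frac{n-p-1}{n}\,r(\hat\beta).
\end{equation}
\item[(b)] We have $V(\breve\beta)=(1-1/n)V(\tilde\beta)$, $B(\breve\beta)=(1-1/n)B(\tilde\beta)+\delta$, and $R(\breve\beta)<R(\tilde\beta)$. In particular, for $\delta=0$, the ratio $B(\breve\beta)/B(\tilde\beta)$ lies in $[1-2/n,\,1-1/n]$, at its right endpoint.
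\item[(c)] We have $\breve F<t<\breve U$, so $\breve\beta$ is effective for $\sigma^2$ in the nonempty interval $(\breve F,\breve U)$. Its gain over the better competitor satisfies
\[
\min\{r(0),r(\hat\beta)\}-r(\breve\beta)\le\frac{\tau^2}{n}-\delta,
\]
with equality exactly when $\sigma^2=t$. The gain is thus $O(1/n)$ for bounded $\tau^2$, uniformly in $p$ and $\sigma^2$.
\end{enumerate}
\end{Thm}

\begin{proof}
(a) Proposition \ref{P1} with $k=n$ gives $\E[\tilde\beta]=\beta$, so $B(\tilde\beta)=B_0(\tilde\beta)$ and $n\,r(\tilde\beta)=(p+1)\tau^2+p\sigma^2$. Substitute $\tau^2=r(0)$ and $p\sigma^2=(n-p-1)\,r(\hat\beta)$.

(b) Both $V(\beta_P)$ and $B_0(\beta_P)$ are proportional to $k$, which gives the two equalities. Their sum is
\begin{equation}\label{center}
r(\breve\beta)=\Big(1-\frac1n\Big)r(\tilde\beta)+\delta.
\end{equation}
This is less than $r(\tilde\beta)$, because $r(\tilde\beta)/n\ge(p+1)\tau^2/n^2>\delta$.

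(c) Let $r_*=\min\{r(0),r(\hat\beta)\}\le\tau^2$. By (\ref{convex}), $r(\tilde\beta)\ge r_*$, with equality exactly when $\sigma^2=t$, in which case $r_*=\tau^2$. Hence (\ref{center}) gives
\[
r_*-r(\breve\beta)\le\frac{r_*}{n}-\delta\le\frac{\tau^2}{n}-\delta,
\]
with equality throughout exactly when $\sigma^2=t$. The right side is positive, so $\breve\beta$ is effective at $\sigma^2=t$. By (\ref{thresholds}), this says that $\breve F<t<\breve U$.
\end{proof}

\section{Discussion}\label{discussion}

\subsection{Summary}

The scalar moments (\ref{chi}) take the place of both Wishart formulas. The centered estimator needs no calculation of its own, since centering only lowers $k$ from $n$ to $n-1$. Identities (\ref{convex}) and (\ref{center}) then replace the four threshold calculations. They also prove that the gain is largest at $\sigma^2=t$, which the original proof states without an argument, and they give its exact size.

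\subsection{The bias of the centered estimator}

Our value of $B(\breve\beta)$ differs from the one computed by \cite{yuval2022} for two separate reasons.

The first concerns only their proof. It arrives at the ratio $(1-\frac1n)(1-\frac1{n(p+1)})$, using the value $n(n-1)\tau^2\Sigma$ for the covariance matrix of $\sum_{i\ne l}x_ix_l^T\beta$. However, the summands $(i,l)$ and $(l,i)$ are correlated, and contribute a further $n(n-1)\Sigma\beta\beta^T\Sigma$. With this term included, their calculation gives $1-1/n$, as in Theorem \ref{main}(b). This is still within the interval they state.

The second is the term $\delta$. For the exact squared bias, Theorem \ref{main}(b) gives
\[
\frac{B(\breve\beta)}{B(\tilde\beta)}=1-\frac{p}{n(p+1)}\in\Big(1-\frac1n,\;1-\frac1{2n}\Big].
\]
Under this reading the upper bound $1-1/n$ is false, and the display is its exact replacement. For example, with $n=3$ and $p=\Sigma=\beta=1$, we have $B(\tilde\beta)=\E(\chi^2_3/3-1)^2=2/3$ and $B(\breve\beta)=\E(\chi^2_2/3-1)^2=5/9$, so the ratio is $5/6$. By Theorem \ref{main}, every other assertion of the original theorem holds for the exact prediction error as well.

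\subsection{Degenerate cases}\label{degenerate}

The conditions in Assumption \ref{A1} lose no generality. \cite{yuval2022} assume that $n>p$, that $X^TX$ is almost surely invertible, and that the reciprocal of its smallest eigenvalue has finite mean. Invertibility excludes a singular $\Sigma$. The moment condition excludes $n=p+1$, since in the proof of Proposition \ref{P1} we would then have $\E[(X^TX)^{-1}]_{jj}=\E[1/\chi^2_2]=\infty$. Finally, if $\beta=0$, the bias ratio in their theorem is undefined and nothing can improve on $r(0)=0$, so the condition $\tau^2>0$ is implicit in their statement.

\end{document}
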